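\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\oracle}{\mathrm{Oracle}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bL}{\bar{\Lambda}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Near-Optimal Regret for Online Influence Maximization\\ under the Decreasing Cascade Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong et al.\ (2023) proved a regret bound of $O(nm\sqrt{T\log T})$ for online influence maximization under the decreasing cascade (DC) model with $n$ nodes and $m$ edges. Recent semi-bandit techniques lower this to $\tO(n\sqrt{mT})$. We show that the dependence on $m$ can be removed, although the model has $m$ unknown parameters. With the same feedback and one call per round to the same offline oracle, our algorithm DC-HUCB has regret $\tO(n^{3/2}\sqrt{T}+n^{5/2})$. A lower bound shows that, for a fixed number of seeds, this is minimax optimal up to logarithmic factors for all $T\ge n^2$. On acyclic graphs the additive term disappears, and optimality holds for all $T\ge n$.
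\end{abstract}

\section{Introduction}

A user who has ignored a message several times is less likely to respond when it arrives again. The decreasing cascade (DC) model \citep{kempe2005} builds this effect into information diffusion by letting the success probability of an activation attempt fall with the earlier failures. Influence maximization (IM) asks for a small seed set whose cascade is large in expectation \citep{kempe2003}. In online influence maximization (OIM) the probabilities are unknown, and a learner estimates them from the cascades that it starts.

\citet{kong2023} introduced OIM under the DC model. In their formulation the $i$-th attempt on node $v$ succeeds with an unknown probability $p_v(i)$ that is nonincreasing in $i$. A graph with $n$ nodes and $m$ edges thus has $m$ parameters. Their algorithm DC-UCB keeps a confidence bound for each parameter and has regret $O(nm\sqrt{T\log T})$ over $T$ rounds. The general methods of \citet{zhuo2026} and \citet{hu2026} can be applied to the same parameters and give $\tO(n\sqrt{mT})$, where $\tO$ hides powers of $\log(nT)$. This is the best earlier rate that we know of, and it is the natural one for $m$ unrelated parameters and rewards in $[0,n]$.

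We show that a node costs only as much to learn as polylogarithmically many parameters, whatever its degree. Our algorithm DC-HUCB is optimistic about the \emph{cumulative hazard} of each node, and it makes no effort to bound each $p_v(i)$ from above. Its regret is $\tO(n^{3/2}\sqrt T+n^{5/2})$, and also $\tO(n\sqrt{mT})$ at every horizon. On dense graphs the coefficient of $\sqrt T$ is $n^3$ for DC-UCB, $n^2$ for the general methods, and $n^{3/2}$ here. We prove that the exponent $3/2$ is optimal.

The analysis uses the decreasing property twice. First, it makes the cumulative hazard concave, so the uncertainty about the $i$-th attempt can be charged with weight $1/i$. These weights sum to $O(\log n)$ at each node. Second, it makes the value of activating a node negatively correlated with the number of attempts that the node receives. This gives a new smoothness condition, in which errors in cumulative hazards add in squares across nodes, even when the graph has cycles.

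\section{Related Work}

OIM under the independent cascade model with edge-level feedback is usually treated as a combinatorial bandit with probabilistically triggered arms \citep{chen2016,wang2017,wen2017}. The standard tool is the triggering probability modulated (TPM) condition, an $\ell_1$ bound on the change in the spread. \citet{perrault2020} and \citet{liu2022} sharpen this approach with ellipsoidal and variance-aware confidence regions. \citet{li2020} and \citet{zhang2022} study node-level feedback. The work closest to ours is \citet{kong2023}, which proves a TPM condition for the DC model. We keep its model, feedback, oracle and notion of regret.

A second line of work concerns monotone stochastic optimization with $N$ independent variables and rewards in $[0,1]$. Building on \citet{guo2021}, both \citet{zhuo2026} and \citet{hu2026} use a chain rule for the Hellinger distance to obtain regret $\tO(\sqrt{NT})$ for strongly monotone problems, provided that each probed variable is observed in full. Taking the $m$ attempts as the variables, and capping the estimates as in DC-UCB so that the oracle receives a decreasing vector, gives the rate $\tO(n\sqrt{mT})$ quoted above. One would prefer a single variable per node, namely the index of its first successful attempt. That variable is censored, however, because a node that stays inactive reveals only a lower bound on it. \citet{agarwal2024} allow censoring, but their bound is linear in $N$ and polynomial in the support size, which here is the in-degree.

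We borrow several tools. Threshold representations of cascades go back to \citet{sellke1983} and \citet{kempe2005}. Bounding influences through the variance collected along an adaptive exploration is the idea behind the inequality of \citet{odonnell2007}. We combine it with the correlation inequality of \citet{harris1960}. Our confidence intervals are those of KL-UCB \citep{garivier2011}. The comparison with a dominating distribution and the final counting argument follow \citet{guo2021} and \citet{agarwal2024}, respectively. The lower bound uses the change-of-measure method of \citet{auer2002}, adapted to several seeds in the spirit of \citet{lattimore2018}.

\section{Setting}\label{sec:setting}

Let $G=(V,E)$ be a known simple directed graph with $n\ge2$ nodes and $m\ge1$ edges. Write $N(v)$ for the set of in-neighbors of $v$ and $d_v=|N(v)|$. Each node has unknown probabilities $1\ge p_v(1)\ge\dots\ge p_v(d_v)\ge0$. A cascade starts with a seed set $S$ active. Every active node makes one attempt on each out-neighbor that is still inactive. The $i$-th attempt on $v$ activates it with probability $p_v(i)$, independently of the past. Let $A$ be the final active set and $r(S,p)=\E|A|$ the influence spread. Let $P^S_{v,i}$ be the probability that an $i$-th attempt on $v$ is made.

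In each round $t=1,\dots,T$ the learner chooses $S_t$ with $|S_t|\le K$ and sees the outcomes of the attempts made in a fresh cascade. This is the partial edge-level feedback of \citet{kong2023}. Put $\opt_p=\max_{|S|\le K}r(S,p)$. The learner has an $(\alpha,\beta)$-approximation $\oracle$. Given any vector $q$ that is nonincreasing at every node, it returns a feasible $S$ that satisfies $r(S,q)\ge\alpha\,\opt_q$ with probability at least $\beta$. The scaled regret is
\[
R(T)=\E\sum_{t=1}^T\big(\alpha\beta\,\opt_p-r(S_t,p)\big).
\]
The horizon $T\ge2$ is known, logarithms are natural, and throughout
\[
L=6\log(nT).
\]
We write $\kl(f,f')$ for the relative entropy between Bernoulli laws with means $f$ and $f'$.

\paragraph{Profiles.} A \emph{profile} $\Lambda$ assigns to each node a nondecreasing function $\Lambda_v$ on $\{0,\dots,d_v\}$ with $\Lambda_v(0)=0$. We identify $p$ with its profile of cumulative hazards
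\[
\Lambda_v(k)=-\sum_{i\le k}\log\big(1-p_v(i)\big)
\]
and write $r(S,\Lambda)$ for the spread. The decreasing property says that each $\Lambda_v$ is concave. We call a profile, or one of its functions, \emph{admissible} if it is concave and bounded by $L$.

Give the nodes independent exponential thresholds $\theta_v$ of rate one, and let the $i$-th attempt on $v$ succeed if $\theta_v\le\Lambda_v(i)$. By memorylessness this generates the cascade. The set $A$ is then the smallest superset of $S$ that contains every $v$ with $\theta_v\le\Lambda_v(|N(v)\cap A|)$. Hence $A$ does not depend on the order of the attempts. It grows when the profile increases or the thresholds decrease, whether or not the profile is concave. In the analysis we process attempts one at a time, always taking the first available edge in a fixed order. A \emph{history} is an initial sequence of attempts together with their outcomes.

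\paragraph{Blocked cascades.} For $v\notin S$, the \emph{$v$-blocked cascade} is obtained by setting $\theta_v=\infty$, so that all attempts on $v$ fail. Let $A_v$ be its final set, and let
\[
k_v=|N(v)\cap A_v|
\]
be the number of attempts that it makes on $v$. The blocked cascade is independent of $\theta_v$ and agrees with the true cascade until $v$ is activated. So $v\in A$ exactly when $\theta_v\le\Lambda_v(k_v)$, and otherwise $A=A_v$. For the same reason,
\begin{equation}\label{eq:trigger}
P^S_{v,i}=\PP(k_v\ge i)\,e^{-\Lambda_v(i-1)}\qquad(v\notin S).
\end{equation}

\section{The DC-HUCB Algorithm}

DC-HUCB (hazard UCB, Algorithm~\ref{alg}) tests whole intervals of consecutive attempts. Let $T_v(i)$ be the number of earlier rounds in which an $i$-th attempt on $v$ was made, and let $Y_v(i,s)\in\{0,1\}$ be the $s$-th recorded outcome of that attempt. The counts $T_v(i)$ are nonincreasing in $i$. For $0\le a<b\le d_v$ and $1\le N\le T_v(b)$, the learner therefore knows
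\[
\hat f_v(a,b,N)=\frac1N\sum_{s=1}^N\ \max_{a<i\le b}Y_v(i,s),
\]
which estimates $1-e^{-(\Lambda_v(b)-\Lambda_v(a))}$. With $N=T_v(b)$, define
\begin{equation}\label{eq:index}
\bar f=\max\big\{f\in[0,1]:N\,\kl(\hat f_v(a,b,N),f)\le L\big\},\qquad u_v(a,b)=\min\{L,-\log(1-\bar f)\}.
\end{equation}
If $T_v(b)=0$, set $u_v(a,b)=L$. The confidence set of $v$ is
\begin{equation}\label{eq:set}
\cC_v=\big\{\Gamma\text{ admissible on }\{0,\dots,d_v\}:\ \Gamma(b)-\Gamma(a)\le u_v(a,b)\text{ for all }a<b\big\}.
\end{equation}
It is a bounded polytope that contains the zero function.

\begin{algorithm}[ht]
\caption{DC-HUCB}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $G$; budget $K$; horizon $T$; $\oracle$
\STATE Set all counts $T_v(i)$ to $0$
\FOR{$t=1,\dots,T$}
\FOR{each node $v$}
\STATE Form $\cC_v$ by \eqref{eq:index} and \eqref{eq:set}
\STATE Let $\bL_v$ be the least concave majorant of $k\mapsto\max_{\Gamma\in\cC_v}\Gamma(k)$ \label{line:hull}
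\STATE Set $\bar p_v(i)=1-\exp\big(\bL_v(i-1)-\bL_v(i)\big)$ for $i=1,\dots,d_v$
\ENDFOR
\STATE Play $S_t=\oracle(G,K,\bar p)$
\STATE For each attempt $(v,i)$ made, increase $T_v(i)$ by one and store the outcome as $Y_v(i,T_v(i))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{line:hull} needs $d_v$ linear programs, each with $d_v$ variables and $O(d_v^2)$ constraints, and one planar convex hull. The function $\bL_v$ is admissible (Lemma~\ref{lem:hull}), so $\bar p$ is a legal input for the oracle. An entry $\bar p_v(i)$ may well be smaller than $p_v(i)$. This does no harm, because the spread is monotone in the profile.

\subsection{Regret Bounds}

As in \citet{kong2023}, let $\widetilde V$ be the largest number of nodes reachable from one node, counting that node. Put
\[
\sigma=\min\{n,\widetilde V\sqrt K\}.
\]
Our main result is the following problem-independent bound. All implied constants are absolute.

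\begin{theorem}\label{thm:main}
For every graph, every DC instance and every $(\alpha,\beta)$-approximation oracle, DC-HUCB satisfies
\[
R(T)=O\Big(\min\Big\{\sigma\sqrt{nT}\,L^3+n^{5/2}L^6,\ \ n\sqrt{mT}\,L^{3/2}\Big\}\Big).
\]
In particular, $R(T)=\tO(n^{3/2}\sqrt T)$ for $T\ge n^2$. If $G$ is acyclic, then $R(T)=O(n^{3/2}\sqrt T\,L^3)$ for all $T$.
\end{theorem}

For $T\ge n^2$, and up to logarithms, this improves on DC-UCB by a factor $m/\sqrt n$ and on the rate $n\sqrt{mT}$ by a factor $\sqrt{m/n}$. The bound $nm\sqrt{T\log T}$ is below the trivial bound $nT$ only when $T$ is at least of order $m^2$. So if $m\ge n$, our additive term is negligible wherever the earlier theorem is informative.

For the problem-dependent bound, let $\Delta_S=\max\{0,\alpha\,\opt_p-r(S,p)\}$. Let $\Delta_{\min}$ be the smallest positive $\Delta_S$ among feasible seed sets from which an attempt can be made, or $\infty$ if there is none.

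\begin{theorem}\label{thm:gap}
DC-HUCB satisfies
\[
R(T)=O\Big(\frac{\sigma^2nL^6}{\Delta_{\min}}+n^{5/2}L^6\Big).
\]
\end{theorem}

The corresponding bound of \citet{kong2023} is $O(m^2n^2\log T/\Delta_{\min})$. Theorem~\ref{thm:gap} replaces $m^2n^2$ by at most $n^3$, at the price of a higher power of the logarithm. The next theorem shows that the leading term of Theorem~\ref{thm:main} is tight.

\begin{theorem}\label{thm:lower}
Let $8\le\nu\le n/K$ and $T\ge n/K$. There is an acyclic graph with $n$ nodes and $\widetilde V\le\nu$ on which every algorithm, for some DC instance and with $\alpha=\beta=1$, has
\[
R(T)=\Omega\big(\nu\sqrt{KnT}\big).
\]
\end{theorem}

These graphs have $\sigma\le\nu\sqrt K$, so the term $\sigma\sqrt{nT}$ is attained for every such $K$ and $\nu$. Now fix $K$, and take $\nu=n/K$ and an exact oracle. Then the minimax regret over graphs with $n$ nodes is $\widetilde\Theta(n^{3/2}\sqrt T)$ for $T\ge n^2$. Over acyclic graphs the same holds for $T\ge n$.

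The appendix proves the three theorems. The upper bounds rest on the smoothness condition that we prove next.

\subsection{The Hazard Smoothness Condition under the DC Model}

For $0\le x\le y<\infty$, write $F=1-e^{-x}$ and $\bar F=1-e^{-y}$. We measure the error of $y$ as an estimate of the cumulative hazard $x$ by
\[
\phi(x,y)=\frac{(\bar F-F)^2}{\bar F(1-F)}=\frac{e^{-x}\big(1-e^{-(y-x)}\big)^2}{1-e^{-y}},\qquad\phi(0,0)=0.
\]
Lemma~\ref{lem:phi} in the appendix lists the elementary properties of $\phi$.

\begin{theorem}\label{thm:smooth}
Let $\Lambda\le\bL$ be admissible profiles and let $|S|\le K$. For each $v$, let $z_v$ be a nondecreasing function with $z_v(k)\ge\phi(\Lambda_v(k),\bL_v(k))$ for $0\le k\le d_v$. Put
\[
Z=ne^{-L}+\sum_{v\notin S}\E_\Lambda[z_v(k_v)].
\]
Then
\[
r(S,\bL)-r(S,\Lambda)\le5\sigma\sqrt{LZ}+10\,n^{3/2}LZ.
\]
\end{theorem}

The TPM condition has one term per attempt, whereas $Z$ has one term per node. On an acyclic graph, a bound of this kind follows by revealing the nodes in topological order. With cycles this fails, because the early attempts on $v$ must be resolved before $k_v$ is known. The next lemma deals with this difficulty. It uses the inequality of \citet{harris1960}: if $f$ and $g$ are bounded functions of finitely many independent real random variables, with $f$ nonincreasing and $g$ nondecreasing in every variable, then $\E[fg]\le\E f\,\E g$.

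\begin{lemma}\label{lem:derivative}
Let $\Lambda^0\le\Lambda^1$ be admissible, let $\delta=\Lambda^1-\Lambda^0$, and let $\Lambda^\tau=\Lambda^0+\tau\delta$. Fix $\tau\in(0,1)$. Suppose that $\delta_v(k)^2\le(e^{\Lambda^\tau_v(k)}-1)\,\zeta_v(k)$ for all $v$ and $k$, where each $\zeta_v$ is nonnegative and nondecreasing. Then, with all moments taken under $\Lambda^\tau$,
\[
\frac{d}{d\tau}r(S,\Lambda^\tau)\le\Big(2L\,\Var(|A|)\sum_{v\notin S}\E[\zeta_v(k_v)]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda^\tau$, which is admissible, and let $p$ denote its activation probabilities.

\emph{Step 1: the value of a node.} For $B\subseteq V\setminus\{v\}$, put $b_u=|N(u)\cap B|$. Let $M_v(B)$ be the spread of the seed $v$ in the graph induced on $V\setminus B$, under the profile $k\mapsto\Lambda_u(b_u+k)-\Lambda_u(b_u)$. When $B$ grows, this graph shrinks, and by concavity this profile decreases. Hence $M_v(B)$ is nonincreasing in $B$.

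Condition on the complete history of the $v$-blocked cascade, and take $B=A_v$. For $u\notin B\cup\{v\}$, the history says only that $\theta_u>\Lambda_u(b_u)$. So the excesses $\theta_u-\Lambda_u(b_u)$ are independent exponentials of rate one. Given this history and $\theta_v$, the mean of $|A|$ is therefore
\begin{equation}\label{eq:cond}
|A_v|+\one{\theta_v\le\Lambda_v(k_v)}\,M_v(A_v).
\end{equation}
Define
\[
W_v=e^{-\Lambda_v(k_v)}M_v(A_v).
\]
Then $r(S,\Lambda)=\E[|A_v|+M_v(A_v)-W_v]$, and $\Lambda_v$ enters this expression only through the exponential in $W_v$. The spread is a polynomial in the numbers $e^{-\Lambda_u(k)}$, so we may differentiate node by node:
\begin{equation}\label{eq:russo}
\frac d{d\tau}r(S,\Lambda^\tau)=\sum_{v\notin S}\E[\delta_v(k_v)W_v].
\end{equation}

\emph{Step 2: a variance identity.} On the event $k_v\ge i$, let $H_{v,i}$ be the history of the $v$-blocked cascade just before its $i$-th attempt on $v$. Put
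\[
w_{v,i}=\E[W_v\mid H_{v,i}],\qquad o_v(k)=e^{\Lambda_v(k)}-1,\qquad a_{v,i}=o_v(i)-o_v(i-1).
\]
Let $h$ be a possible value of $H_{v,i}$. The true cascade passes through $h$ exactly when $H_{v,i}=h$ and $\theta_v>\Lambda_v(i-1)$. If the next attempt succeeds, \eqref{eq:cond} shows that the conditional mean of $|A|$ becomes $\E[|A_v|+M_v(A_v)\mid H_{v,i}=h]$. If it fails, the conditional mean becomes
\[
\E\big[|A_v|+\big(1-e^{\Lambda_v(i)-\Lambda_v(k_v)}\big)M_v(A_v)\ \big|\ H_{v,i}=h\big].
\]
The two values differ by $e^{\Lambda_v(i)}w_{v,i}$. Moreover,
\[
e^{-\Lambda_v(i-1)}\,p_v(i)\big(1-p_v(i)\big)\,e^{2\Lambda_v(i)}=p_v(i)\,e^{\Lambda_v(i)}=a_{v,i}.
\]
The conditional means of $|A|$ along the true cascade form a martingale that ends at $|A|$. Adding the variances of its increments over all histories gives
\begin{equation}\label{eq:variance}
\Var(|A|)=\sum_{v\notin S}\E\sum_{i=1}^{k_v}a_{v,i}\,w_{v,i}^2.
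\end{equation}

\emph{Step 3: negative correlation.} Each outcome in a history compares one threshold with a constant. Given $H_{v,i}=h$, the thresholds $(\theta_u)_{u\ne v}$ are thus independent, each restricted to an interval. Raising a threshold shrinks $A_v$. This lowers $k_v$ and, by Step~1, raises $W_v$. For every nondecreasing $\psi$ on $\{i,\dots,d_v\}$, Harris's inequality conditionally on $H_{v,i}$ therefore gives
\begin{equation}\label{eq:harris}
\E\big[\one{k_v\ge i}\,\psi(k_v)\,W_v\big]\le\E\big[\one{k_v\ge i}\,\psi(k_v)\,w_{v,i}\big].
\end{equation}

\emph{Step 4: spreading the error over earlier attempts.} If $d_v=0$ or $\Lambda_v(1)=0$, then $\Lambda_v$ and $\delta_v$ vanish identically, and we drop $v$ from the sums. For the other nodes and $1\le i\le k$, define
\[
\psi_{v,i}(k)=\max_{i\le j\le k}\frac{\delta_v(j)}{o_v(j)}.
\]
This function is nondecreasing in $k$. Since $\sum_{i\le k}a_{v,i}=o_v(k)$, and since $o_v$ and $\zeta_v$ are nondecreasing,
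\[
\delta_v(k)\le\sum_{i=1}^ka_{v,i}\,\psi_{v,i}(k),\qquad\psi_{v,i}(k)^2\le\frac{\zeta_v(k)}{o_v(i)}.
\]
Apply \eqref{eq:russo} and \eqref{eq:harris}, and then the Cauchy--Schwarz inequality with \eqref{eq:variance}:
\[
\frac d{d\tau}r(S,\Lambda^\tau)\le\sum_{v}\E\sum_{i=1}^{k_v}a_{v,i}\,\psi_{v,i}(k_v)\,w_{v,i}
\le\Big(\Var(|A|)\sum_v\E[\zeta_v(k_v)]\sum_{i=1}^{d_v}\frac{a_{v,i}}{o_v(i)}\Big)^{1/2}.
\]
In the last sum, the first term is $1$ and the $i$-th term is at most $\log(o_v(i)/o_v(i-1))$ for $i\ge2$. By concavity, $o_v(d_v)\le\Lambda_v(d_v)e^L\le d_ve^L\Lambda_v(1)\le d_ve^Lo_v(1)$. So the sum is at most $1+\log n+L\le2L$.
\end{proof}

Lemma~\ref{lem:derivative} involves expectations under an intermediate profile, while the learner's data come from $\Lambda$. We therefore use it only for a small relative change of the profile, and we handle the rest by coupling.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
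Since $\phi\le1$, we may replace $z_v$ by $\min\{z_v,1\}$. Set
\[
\eta=\frac1{L\sqrt n},\qquad\Lambda'=\min\{\bL,(1+\eta)\Lambda\}.
\]
The profile $\Lambda'$ is admissible, and $\Lambda\le\Lambda'\le\bL$. We first claim that every profile $\Gamma\le(1+\eta)\Lambda$ satisfies
\begin{equation}\label{eq:transfer}
\sum_{v\notin S}\E_\Gamma[z_v(k_v)]\le5Z.
\end{equation}
By monotonicity it is enough to consider $\Gamma=(1+\eta)\Lambda$. This amounts to keeping $\Lambda$ and giving the thresholds rate $1+\eta$. The likelihood ratio is $\rho=\prod_{u\in V}(1+\eta)e^{-\eta\theta_u}$. Using $y-\log(1+y)\le y^2/2$ for $y\ge0$, we get
\[
\E\rho^L=\Big(\frac{(1+\eta)^L}{1+\eta L}\Big)^n\le\Big(\frac{e^{\eta L}}{1+\eta L}\Big)^n\le e^{n\eta^2L^2/2}=e^{1/2}.
\]
For $z\in[0,1]$ we have $\rho z\le ez+e^{1-L}\rho^L$, as one sees from the cases $\rho\le e$ and $\rho>e$. Hence $\E_\Gamma[z_v(k_v)]\le e\,\E_\Lambda[z_v(k_v)]+e^{3/2-L}$. Summing over $v$ proves \eqref{eq:transfer}.

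Next we pass from $\Lambda$ to $\Lambda'$. The difference $\delta=\Lambda'-\Lambda$ satisfies $\delta\le\eta\Lambda\le\min\{1,\Lambda\}$. By Lemma~\ref{lem:phi}(a,b),
\[
\delta_v(k)^2\le8\big(e^{\Lambda_v(k)}-1\big)z_v(k).
\]
So Lemma~\ref{lem:derivative} applies along the segment from $\Lambda$ to $\Lambda'$ with $\zeta_v=8z_v$. Lemma~\ref{lem:var} bounds the variance by $\sigma^2/4$. Integrating over $\tau$ and using \eqref{eq:transfer} gives
\[
r(S,\Lambda')-r(S,\Lambda)\le\sqrt{2L\cdot(\sigma^2/4)\cdot40Z}\le5\sigma\sqrt{LZ}.
\]

Finally, run the cascades of $\Lambda'$ and $\bL$ with the same thresholds. Their final sets coincide unless some node $v$ outside the first set meets its threshold under $\bL$ with its in-neighbors in that set. In that case $\Lambda'_v(k_v)<\theta_v\le\bL_v(k_v)$, where $k_v$ is computed under $\Lambda'$. Thus
\[
r(S,\bL)-r(S,\Lambda')\le n\sum_{v\notin S}\E_{\Lambda'}\big[e^{-\Lambda'_v(k_v)}-e^{-\bL_v(k_v)}\big].
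\]
The integrand vanishes unless $\bL_v(k_v)>(1+\eta)\Lambda_v(k_v)$. When this inequality holds, $\Lambda'\ge\Lambda$ and Lemma~\ref{lem:phi}(c) bound the integrand by $(1+1/\eta)z_v(k_v)$. By \eqref{eq:transfer}, the right side is at most $5n(1+1/\eta)Z\le10n^{3/2}LZ$.
\end{proof}

\section{Conclusion}

Under the DC model, the regret of OIM can be bounded independently of the number of edges, with a standard offline oracle and censored observations. The rate $n^{3/2}\sqrt T$ is optimal up to logarithmic factors for a fixed number of seeds.

Several questions remain. On general graphs our bounds do not match for $n\le T\le n^2$, and we do not know whether the term $n^{5/2}$ is needed. The exact dependence on $K$ is open when $\widetilde V$ is much larger than $n/K$, and we have not optimized the logarithms. Like \citet{kong2023}, we assume that an activation probability depends only on the target and the number of earlier failures. It would be interesting to allow it to depend on the sender as well.

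\appendix

\section{Important Lemmas}

We start with the two lemmas used in the proof of Theorem~\ref{thm:smooth}. Let
\[
\mathrm{h}(f,f')^2=\big(\sqrt f-\sqrt{f'}\big)^2+\big(\sqrt{1-f}-\sqrt{1-f'}\big)^2.
\]
The Hellinger distance $\mathrm h$ is a metric, and $\mathrm h^2\le\kl$. We often use $s/(1+s)\le1-e^{-s}\le s$ for $s\ge0$.

\begin{lemma}\label{lem:phi}
Let $0\le x\le y<\infty$, $F=1-e^{-x}$ and $\bar F=1-e^{-y}$.
\begin{enumerate}
\item[(a)] $\phi(x,y)\le1$, and $\phi(x,y)$ is nondecreasing in $y$.
\item[(b)] If $y-x\le\min\{1,x\}$, then $(y-x)^2\le8(e^x-1)\phi(x,y)$.
\item[(c)] If $\eta>0$ and $y\ge(1+\eta)x$, then $\bar F-F\le(1+1/\eta)\phi(x,y)$.
\item[(d)] $\phi(x,y)\le4\,\mathrm h(F,\bar F)^2$.
\item[(e)] If $y\le L$, then $\kl(F,\bar F)\le(1+L)\phi(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $y>x$. Write
\begin{equation}\label{eq:factor}
\phi(x,y)=\big(1-e^{-(y-x)}\big)\big(1-F/\bar F\big).
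\end{equation}
Both factors lie in $[0,1]$ and are nondecreasing in $y$, which gives (a).

For (b), insert $1-e^{-(y-x)}\ge(y-x)/2$ and $1-e^{-y}\le1-e^{-2x}\le2(1-e^{-x})$ into the definition of $\phi$.

In (c) we have $y\le(1+1/\eta)(y-x)$. Concavity of $s\mapsto1-e^{-s}$ gives $\bar F\le(1+1/\eta)(1-e^{-(y-x)})$, and \eqref{eq:factor} gives the claim.

For (d), note that $1-F+\bar F\ge1$, so
\[
\mathrm h(F,\bar F)^2\ge(\bar F-F)^2\Big(\frac1{4\bar F}+\frac1{4(1-F)}\Big)\ge\frac{\phi(x,y)}4.
\]

For (e), the derivative of $\kl(F,\bar F)$ in $y$ is $1-F/\bar F$, which is nondecreasing in $y$. Hence $\kl(F,\bar F)\le(y-x)(1-F/\bar F)$. Now use $y-x\le(1+L)(1-e^{-(y-x)})$ and \eqref{eq:factor}.
\end{proof}

\begin{lemma}\label{lem:var}
For every profile and every $S$ with $|S|\le K$, we have $\Var(|A|)\le\sigma^2/4$.
\end{lemma}

\begin{proof}
The bound $n^2/4$ holds because $0\le|A|\le n$. Let $V_j$ be the set of nodes reachable from the $j$-th seed. The set $A$ depends only on the thresholds in $\bigcup_jV_j$. Group these thresholds by the first $V_j$ that contains their node. No edge leaves $V_j$, so changing the $j$-th group changes $A$ only inside $V_j$. The bounded-differences form of the Efron--Stein inequality gives $\Var(|A|)\le\frac14\sum_j|V_j|^2\le K\widetilde V^2/4$.
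\end{proof}

The next lemma shows that taking the concave majorant does not carry uncertainty about late attempts back to earlier ones. For $a\le b$, let $U_v(a,b)=\max_{\Gamma\in\cC_v}(\Gamma(b)-\Gamma(a))$.

\begin{lemma}\label{lem:hull}
The function $\bL_v$ is admissible and dominates every member of $\cC_v$. For $1\le k\le d_v$,
\[
\bL_v(k)\le\max_{0\le j<k}\big\{U_v(0,j)+U_v(j,k)\big\}.
\]
\end{lemma}

\begin{proof}
We omit the index $v$. The function $U(0,\cdot)$ is nondecreasing and dominates every member of $\cC$. Its least concave majorant agrees with it at $0$ and $d$, and is at most $U(0,d)\le L$. A concave function that is largest at its right endpoint is nondecreasing, so $\bL$ is admissible.

Let $s=\min_{j<k}U(j,k)/(k-j)$. For $\Gamma\in\cC$ and $j<k\le i$, concavity gives
\[
\Gamma(i)-\Gamma(i-1)\le\frac{\Gamma(k)-\Gamma(j)}{k-j}\le\frac{U(j,k)}{k-j}.
\]
So these increments are at most $s$, and $\Gamma(i)-si$ attains its maximum at some $i<k$. The affine function
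\[
\ell(i)=si+\max_{j<k}\{U(0,j)-sj\}
\]
therefore dominates every $\Gamma\in\cC$, and hence dominates $\bL$. Finally, $\ell(k)=\max_{j<k}\{U(0,j)+s(k-j)\}$ and $s(k-j)\le U(j,k)$.
\end{proof}

In the remaining two lemmas, the feedback is generated by an admissible profile $\Lambda$.

\begin{lemma}\label{lem:conf}
There is an event $\cE$ of probability at least $1-2n^3Te^{-L}$ on which the following holds in every round. For all $v$ we have $\Lambda_v\in\cC_v$, and for all $0\le a<b\le d_v$,
\[
\phi\big(\Lambda_v(b)-\Lambda_v(a),\,u_v(a,b)\big)\le\frac{32L}{T_v(b)+1}.
\]
\end{lemma}

\begin{proof}
We may draw all outcomes $Y_v(i,s)$ with $s\le T$ independently in advance, and reveal the next unused one whenever attempt $(v,i)$ is made. Fix $v$, $a$, $b$ and $N\le T$. Put $x=\Lambda_v(b)-\Lambda_v(a)$ and $f=1-e^{-x}$. Then $\hat f=\hat f_v(a,b,N)$ is the average of $N$ independent Bernoulli variables with mean $f$. The Chernoff bound gives $\PP(N\,\kl(\hat f,f)>L)\le2e^{-L}$. Let $\cE$ be the event that $N\,\kl(\hat f,f)\le L$ for all of the at most $n^3T$ choices.

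Assume $\cE$, and let $N=T_v(b)$ and $u=u_v(a,b)$. If $N=0$, then $x\le L=u$ and $\phi(x,u)\le1$. If $N\ge1$, then $f\le\bar f$ and $x\le L$, so again $x\le u$. Both $f$ and $\bar f$ are within Hellinger distance $\sqrt{L/N}$ of $\hat f$, and $f\le1-e^{-u}\le\bar f$. By Lemma~\ref{lem:phi}(d),
\[
\phi(x,u)\le4\,\mathrm h(f,\bar f)^2\le\frac{16L}N\le\frac{32L}{N+1}.\qedhere
\]
\end{proof}

We can now bound the error of the optimistic profile. The factor $1/i$ below is what removes the degrees from the regret.

\begin{lemma}\label{lem:width}
On $\cE$, in every round and for all $v$ and $k$,
\[
\phi\big(\Lambda_v(k),\bL_v(k)\big)\le z_v(k):=700L^3\sum_{i=1}^k\frac{e^{-\Lambda_v(i-1)}}{i\,(T_v(i)+1)}.
\]
\end{lemma}

\begin{proof}
We have $\Lambda_v\le\bL_v$ by Lemmas~\ref{lem:hull} and~\ref{lem:conf}, and we may assume $\bL_v(k)>0$. Lemma~\ref{lem:hull} gives $j<k$ and $\Gamma_1,\Gamma_2\in\cC_v$ with
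\[
\bL_v(k)\le\Gamma_1(j)+\Gamma_2(k)-\Gamma_2(j).
\]
Cut $\{1,\dots,k\}$ into intervals after position $j$, and wherever one of the monotone sequences $\lfloor\log_2(T_v(i)+1)\rfloor$ and $\lfloor\Lambda_v(i-1)\rfloor$ changes value. There are at most $\log_2T+L+2\le2L$ intervals. On each interval $I=\{a+1,\dots,b\}$,
\begin{equation}\label{eq:block}
T_v(i)+1\le2(T_v(b)+1)\quad\text{and}\quad\Lambda_v(i-1)\le\Lambda_v(a)+1\qquad(i\in I).
\end{equation}

Let $x_I=\Lambda_v(b)-\Lambda_v(a)$ and $y_I=\max\{x_I,\Gamma(b)-\Gamma(a)\}$, where $\Gamma=\Gamma_1$ if $b\le j$ and $\Gamma=\Gamma_2$ otherwise. Then
\[
\bL_v(k)-\Lambda_v(k)\le\sum_I(y_I-x_I).
\]
Since $\Lambda_v\in\cC_v$, each $y_I$ is the increment over $I$ of a member of $\cC_v$. That member is concave, vanishes at $0$ and is dominated by $\bL_v$. Therefore $y_I\le u_v(a,b)$ and $y_I\le\frac{b-a}b\bL_v(k)$. By Lemmas~\ref{lem:phi}(a) and~\ref{lem:conf}, and because $\bL_v(k)\le L$, these two bounds give
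\begin{equation}\label{eq:two}
\phi(x_I,y_I)\le\frac{32L}{T_v(b)+1},\qquad\frac{1-e^{-y_I}}{1-e^{-\bL_v(k)}}\le(1+L)\frac{b-a}b\le2L\sum_{i\in I}\frac1i.
\end{equation}
The function $s\mapsto1-e^{-s}$ is increasing and subadditive. With the Cauchy--Schwarz inequality this yields
\begin{align*}
\phi\big(\Lambda_v(k),\bL_v(k)\big)
&\le2L\sum_I\frac{e^{-\Lambda_v(k)}\big(1-e^{-(y_I-x_I)}\big)^2}{1-e^{-\bL_v(k)}}\\
&=2L\sum_Ie^{x_I-\Lambda_v(k)}\,\phi(x_I,y_I)\,\frac{1-e^{-y_I}}{1-e^{-\bL_v(k)}}\\
&\le128L^3\sum_I\frac{e^{-\Lambda_v(a)}}{T_v(b)+1}\sum_{i\in I}\frac1i.
\end{align*}
The last step uses \eqref{eq:two} and $\Lambda_v(k)\ge\Lambda_v(a)+x_I$. By \eqref{eq:block}, replacing $\Lambda_v(a)$ by $\Lambda_v(i-1)$ and $T_v(b)$ by $T_v(i)$ costs a factor of at most $2e$. Since $256e<700$, the lemma follows.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:gap}}

\paragraph{Reduction to an admissible profile.} Let $\bL^{(t)}$ and $T_{t,v}(i)$ be the optimistic profile and the counts used to choose $S_t$. Let $J_t$ be the indicator that the oracle returns an $\alpha$-approximation for $\bL^{(t)}$. Since $\E J_t\ge\beta$ and spreads are nonnegative,
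\begin{equation}\label{eq:start}
R(T)\le\E\sum_{t=1}^TJ_t\big(\alpha\,\opt_p-r(S_t,p)\big)\le\E\sum_{t=1}^TJ_t\,\Delta_{S_t}.
\end{equation}
Let $\Lambda^*$ be the profile of $p$, which may take the value $\infty$. The profile $\Lambda=\min\{\Lambda^*,L\}$ is admissible. With common thresholds, the cascades of $\Lambda^*$ and $\Lambda$ coincide unless some threshold exceeds $L$. Hence
\[
0\le r(S,p)-r(S,\Lambda)\le n^2e^{-L}\le1/T\qquad\text{for all }S.
\]
For the same reason, the two $T$-round interactions can be coupled to agree with probability at least $1-nTe^{-L}$. The last sum in \eqref{eq:start} lies in $[0,nT]$, so its expectation changes by at most $1$ if the feedback comes from $\Lambda$. From now on all expectations, and the probabilities $P^S_{v,i}$, refer to $\Lambda$. The gaps $\Delta_S$ still refer to $p$.

Put $D_t=r(S_t,\bL^{(t)})-r(S_t,\Lambda)$. On $\cE$ we have $\Lambda\le\bL^{(t)}$, so $D_t\ge0$. If also $J_t=1$, then
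\[
\alpha\,\opt_p\le\alpha\max_{|S|\le K}r(S,\bL^{(t)})+1/T\le r(S_t,\bL^{(t)})+1/T.
\]
Thus
\begin{equation}\label{eq:optimism}
J_t\,\Delta_{S_t}\le D_t+1/T\qquad\text{on }\cE.
\end{equation}
The complement of $\cE$ contributes at most $nT\cdot2n^3Te^{-L}\le1$ to \eqref{eq:start}.

\paragraph{Counting observations.} Define
\[
Q_t=\sum_{v}\sum_{i=1}^{d_v}\frac{P^{S_t}_{v,i}}{i\,(T_{t,v}(i)+1)},\qquad Q'_t=\sum_{v}\sum_{i=1}^{d_v}\frac{P^{S_t}_{v,i}}{T_{t,v}(i)+1}.
\]
Given the past and $S_t$, the count of $(v,i)$ increases in round $t$ with probability $P^{S_t}_{v,i}$. Therefore
\[
\E\sum_{t=1}^T\frac{P^{S_t}_{v,i}}{T_{t,v}(i)+1}=\E\sum_{t=1}^T\frac{\one{\text{attempt $(v,i)$ is made in round $t$}}}{T_{t,v}(i)+1}\le1+\log T\le L.
\]
Since $\sum_{i\le d_v}1/i\le1+\log n\le L$, it follows that
\begin{equation}\label{eq:count}
\E\sum_{t=1}^TQ_t\le nL^2,\qquad\E\sum_{t=1}^TQ'_t\le mL.
\end{equation}
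The functions $z_v$ of Lemma~\ref{lem:width} are nondecreasing. Hold the past and $S_t$ fixed, and average over a fresh cascade from $S_t$. Then \eqref{eq:trigger} gives
\begin{equation}\label{eq:energy}
\sum_{v\notin S_t}\E_\Lambda[z_v(k_v)]=700L^3Q_t.
\end{equation}

\paragraph{The main bound.} On $\cE$, apply Theorem~\ref{thm:smooth} with $Z=700L^3Q_t+ne^{-L}$. Since $e^{-L}=(nT)^{-6}$, the terms that come from $ne^{-L}$ are $O(1/T)$. With \eqref{eq:optimism} we obtain, for an absolute constant $C$,
\begin{equation}\label{eq:round}
J_t\,\Delta_{S_t}\le C\Big(\sigma L^2\sqrt{Q_t}+n^{3/2}L^4Q_t+\frac1T\Big)\qquad\text{on }\cE.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:count}, $\E\sum_t\sqrt{Q_t}\le L\sqrt{nT}$. Summing \eqref{eq:round} gives
\[
R(T)=O\big(\sigma\sqrt{nT}\,L^3+n^{5/2}L^6\big).
\]

\paragraph{The bound in terms of $m$.} This part follows the chain-rule approach of \citet{zhuo2026} and \citet{hu2026}. In round $t$, define the profile $\Lambda^+_v(k)=\sum_{i\le k}u_v(i-1,i)$, which need not be concave. Lemma~\ref{lem:hull} gives $\bL^{(t)}\le\Lambda^+$, so $D_t\le r(S_t,\Lambda^+)-r(S_t,\Lambda)$. By the chain rule, the relative entropy of the complete history under $\Lambda$ with respect to its law under $\Lambda^+$ is
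\[
\sum_{v,i}P^{S_t}_{v,i}\ \kl\big(1-e^{\Lambda_v(i-1)-\Lambda_v(i)},\ 1-e^{-u_v(i-1,i)}\big).
\]
On $\cE$ this is at most $64L^2Q'_t$, by Lemmas~\ref{lem:phi}(e) and~\ref{lem:conf}. Pinsker's inequality gives $D_t\le nL\sqrt{32Q'_t}$. Together with \eqref{eq:optimism} and \eqref{eq:count}, this yields $R(T)=O(n\sqrt{mT}\,L^{3/2})$.

\paragraph{Acyclic graphs.} Reveal the indicators $\one{v\in A}$ in topological order. For $v\notin S_t$, the number $k_v=|N(v)\cap A|$ is determined by the earlier indicators, and $v$ is active with conditional probability $1-e^{-\Lambda_v(k_v)}$. On $\cE$, the chain rule, Lemmas~\ref{lem:phi}(e) and~\ref{lem:width}, and \eqref{eq:energy} show that the relative entropy of $A$ under $\Lambda$ with respect to its law under $\bL^{(t)}$ is at most $1400L^4Q_t$. Pinsker's inequality gives $D_t\le nL^2\sqrt{700Q_t}$, and hence $R(T)=O(n^{3/2}\sqrt T\,L^3)$. This proves Theorem~\ref{thm:main}.

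\paragraph{The problem-dependent bound.} Suppose that $\cE$ holds, $J_t\Delta_{S_t}>0$ and $Q_t>0$. Then an attempt can be made from $S_t$, so $\Delta_{S_t}\ge\Delta_{\min}$ and
\[
C\sigma L^2\sqrt{Q_t}\le\frac{\Delta_{S_t}}2+\frac{C^2\sigma^2L^4Q_t}{2\Delta_{\min}}.
\]
Substituting into \eqref{eq:round} and rearranging gives
\[
J_t\,\Delta_{S_t}\le\Big(\frac{C^2\sigma^2}{\Delta_{\min}}+2Cn^{3/2}\Big)L^4Q_t+\frac{2C}T.
\]
This inequality is trivial if $J_t\Delta_{S_t}=0$, and it follows directly from \eqref{eq:round} if $Q_t=0$. Summing over $t$ and using \eqref{eq:count} proves Theorem~\ref{thm:gap}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instances.} Let $M=\lfloor n/(4K)\rfloor\ge2$, $B=\lfloor\nu/4\rfloor$ and $\varepsilon=\frac18\sqrt{M/T}\le\frac18$. The graph has $K$ disjoint components of the following form, padded with isolated nodes. A component has $M$ sources, $M$ gates, a first block of $B$ nodes and a second block of $B-1$ nodes. Source $j$ points to gate $j$ and to the whole first block. Every gate points to the whole second block. A component has $2M+2B-1\le n/K$ nodes, the graph is acyclic, and $\widetilde V=2B+1\le\nu$.

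All attempts on block nodes succeed. In each component, one source is chosen uniformly and independently to be \emph{good}. The attempt on its gate succeeds with probability $\frac12+\varepsilon$, and attempts on the other gates succeed with probability $\frac12$. These are valid DC instances.

\paragraph{The regret of a seed set.} A good source alone has spread $1+B+(\frac12+\varepsilon)B$, and the spread of any other single node is smaller by at least $\varepsilon B$. In these instances the cascade of a seed set is the union of the cascades of its members. So the $K$ good sources are optimal, and a feasible set with $g$ good sources has regret at least $\varepsilon B(K-g)$. Such a set omits $K-g$ good sources and contains at most $K-g$ other sources.

For a component $c$, let $X_c$ be the number of rounds in which its good source is omitted, plus the total number of selections of its other sources. Then the regret, averaged over the instances, is at least
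\begin{equation}\label{eq:lb}
\frac{\varepsilon B}2\sum_{c=1}^K\E X_c.
\end{equation}

\paragraph{One component.} Fix $c$ and the good sources of the other components. List the selections of sources of $c$ in time order, breaking ties within a round by index. Keep only the first $T$ entries, and let $n_j$ be the number of them that equal $j$. Then $\sum_jn_j\le T$. If $j$ is good, then $X_c\ge T-n_j$. Indeed, if the list reaches length $T$, it contains $T-n_j$ other sources. Otherwise $j$ is omitted in exactly $T-n_j$ rounds.

Let $\E_j$ refer to the instance in which $j$ is good, and let $\E_0$ refer to the instance in which all gates of $c$ have probability $\frac12$. Stop the interaction when the seed set containing the $T$-th entry has been chosen, before its cascade runs. If there is no such entry, stop after round $T$. The stopped interaction determines $n_j$ and contains at most $n_j$ attempts on gate $j$. All other observations have the same conditional law in the two instances. By the chain rule, the relative entropy between the two stopped laws is at most
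\[
\kl(\tfrac12,\tfrac12+\varepsilon)\,\E_0n_j\le4\varepsilon^2\,\E_0n_j.
\]
Pinsker's inequality gives $\E_jn_j\le\E_0n_j+T\varepsilon\sqrt{2\E_0n_j}$. Averaging over $j$ and using Jensen's inequality,
\[
\frac1M\sum_{j=1}^M\E_jn_j\le\frac TM+T\varepsilon\sqrt{\frac{2T}M}\le\frac{3T}4.
\]
Hence $\E X_c\ge T/4$ for every $c$. By \eqref{eq:lb}, some instance has regret at least
\[
\frac{\varepsilon BKT}8=\frac{BK\sqrt{MT}}{64}=\Omega\big(\nu\sqrt{KnT}\big).
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
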